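# Weighted Flow Time with Few Partially Executed Jobs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A preemptive schedule has *depth* $k$ if at most $k$ jobs are partially executed at any time. We determine what a limit on depth costs in weighted flow time on a single machine, for arbitrary sizes and weights and with idle time allowed. For $n\ge4$ jobs and every $1\le k\le n$, the worst-case ratio between the best schedule of depth $k$ and the best preemptive schedule is

$$\Theta\left(\frac{n^{\alpha_k}}{\sqrt{\max\{1,\;k-\log\log n\}}}\right),\qquad \alpha_k=\frac{2^{k-1}}{2^k-1},$$

where the constants are absolute and logarithms are base 2. The exponents are $1,\frac23,\frac47,\frac8{15},\dots$, and a constant ratio requires depth $\Omega(n)$. The upper bound is achieved by a polynomial time offline algorithm. For every fixed $k$ and $\epsilon>0$, it is NP-hard to approximate the best schedule of depth $k$ within $n^{\alpha_k-\epsilon}$. Forbidding unforced idle time shifts the trade-off by one unit of depth. For fixed $k$, giving the depth-limited schedule any fixed speed $s>1$ changes the ratio to $\Theta(n^{1/k})$.

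## 1. INTRODUCTION

We consider jobs that are released over time and have to be processed on one machine. The flow time of a job is the time from its release to its completion, and the goal is to minimize the weighted sum of flow times. Good schedules for this objective rely on preemption. However, a job that has been started and not finished occupies memory, a buffer, or space on a shop floor, and many systems limit the number of such jobs. We call the largest number of jobs that are partially executed at the same time, including the running job, the *depth* of a schedule. This paper asks how the optimal weighted flow time depends on the permitted depth.

The two extremes have been studied extensively. Depth one amounts to non-preemptive scheduling. For unit weights, Kellerer, Tautenhahn, and Woeginger [11] showed how to remove all preemptions at the cost of a factor $O(\sqrt n)$, and proved that an $n^{1/2-\epsilon}$-approximation is NP-hard. For unlimited depth, Chekuri and Khanna [6] gave the first approximation schemes. Constant factor approximations [5, 7, 13] and finally a PTAS [2] came later. For weighted completion time the question hardly arises, since depth one is within a factor 2 of unlimited depth [12].

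Our question comes from the structural results of [6]. They construct a $(1+\epsilon)$-approximate schedule in which each class of similar jobs has $O(1/\epsilon)$ partially executed members. Its depth is therefore $O(\epsilon^{-3}\log P\log W)$, where $P,W\ge2$ bound the ratios between job sizes and between job weights. This leaves open what can be done with depth two or three, and whether a small depth is enough when $P$ and $W$ are unrestricted. We know of no earlier study of either question.

**Results:** Let

$$\alpha_k=\frac{2^{k-1}}{2^k-1},\qquad \gamma(n,k)=\frac{n^{\alpha_k}}{\sqrt{\max\{1,\;k-\log\log n\}}}.$$

We show that restricting the depth to $k$ costs a factor $\Theta(\gamma(n,k))$ in the worst case, for all $n\ge4$ and $1\le k\le n$ (Theorems 1 and 2). The bound $\Theta(n)$ for $k=1$ is elementary. Depth two costs $\Theta(n^{2/3})$, depth three costs $\Theta(n^{4/7})$, and depth about $\log\log n$ costs $\Theta(\sqrt n)$. Progress then slows sharply: $\Delta$ further units of depth gain only a factor $\Theta(\sqrt\Delta)$.

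The upper bound is a polynomial time conversion of an arbitrary schedule, and it yields an $O(\gamma(n,k))$-approximation for the best schedule of depth $k$. For each fixed $k$ its exponent is optimal unless P = NP, even if $P$ and $W$ are polynomially bounded (Theorem 3).

These results allow the machine to idle while jobs wait. If it may not, then depth $k+1$ costs $\Theta(\gamma(n,k))$ (Theorem 4). Finally, if $k$ is fixed and the depth-limited schedule runs at a fixed speed $s>1$, the cost is $\Theta(n^{1/k})$ (Theorem 5). Thus any constant amount of extra speed removes the barrier at $\sqrt n$.

**Techniques:** The upper bound is recursive. We cut a schedule into blocks with few jobs each, and reduce the depth inside each block. Reducing the depth introduces idle time, so a block may run into its successor. We observe that one extra unit of depth removes all unforced idle time, which returns each block to its original interval.

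The main difficulty is to make the cuts. Flow time is sensitive to small perturbations, as emphasized in [6], and work displaced at a cut can delay every later job. We first show that the displaced jobs can be chosen to have geometrically increasing sizes. We then make room for them by postponing a random sample of the other jobs. In this way $m$ cuts cost a factor $O(\sqrt{nm})$, and balancing this against the recursion gives the exponents $\alpha_k$. The lower bound follows the same recursion.

We borrow several standard ideas. We describe schedules by deadlines, using Horn's feasibility condition [10] as Bansal and Pruhs [4] do. Following a backlog by a long stream of short jobs is a common device in flow time lower bounds (see [6, Section 6]). The base case of our hardness proof adapts the reduction of [11].

In related work, Alon, Azar, and Berlin [1] determined the price of allowing at most $k$ preemptions *per job* when maximizing the value of jobs that meet their deadlines. That restriction is different from ours: a schedule of depth two may preempt one job $n-1$ times, and one preemption per job allows depth $n$. Bansal et al. [3] studied non-preemptive flow time with extra speed, measured against the non-preemptive optimum. Geng et al. [9] recently gave tight randomized online bounds for non-preemptive unweighted flow time, by inserting large jobs after random delays.

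**Organization:** Section 2 develops the basic operations on schedules. Sections 3 and 4 prove the upper bound for small and for large depth. Section 5 contains the lower bounds. Section 6 treats busy schedules and faster machines, and Section 7 lists open problems.

### 1.1 Notation

A job $x$ has release date $r(x)\ge0$, size $p(x)>0$, and weight $w(x)>0$. Sections 2–4 also allow weight zero. In a schedule $\sigma$, job $x$ starts at time $S(x)$ and completes at time $C(x)$. The value of $\sigma$ is $|\sigma|=\sum_xw(x)(C(x)-r(x))$. Job $x$ is *alive* at time $t$ if $r(x)\le t<C(x)$, and *open* if $S(x)<t<C(x)$. A schedule has *depth $k$* if at most $k$ jobs are open at any time. It is *busy* if it never idles while a job is alive. Busy schedules minimize the makespan.

We write $\mathrm{OPT}_k$ for the infimum of the values of schedules of depth $k$, with $\mathrm{OPT}_0=\infty$, and $\mathrm{OPT}$ for the unrestricted optimum. Let $\Lambda=\sum_xw(x)p(x)$, so that $\Lambda\le\mathrm{OPT}$. *Raising* release dates to $a$ means replacing each $r(x)$ by $\max\{r(x),a\}$. This does not affect the difference between the values of two schedules. Logarithms are base 2, and powers of two may have negative exponents. We will use

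$$\frac{\alpha_{k+1}}{\alpha_k}=2-2\alpha_{k+1},\qquad \frac12<\alpha_k\le\frac12+2^{-k}.\tag{1}$$

Given deadlines $d(x)>r(x)$, the *EDF schedule* always runs the alive job with the earliest deadline. Ties are broken in favor of the earlier release date, and then by a fixed order.

PROPOSITION 1 (Horn [10]). *On a machine of speed $s$, the deadlines can be met if and only if, for all $a<b$, the jobs with $r(x)\ge a$ and $d(x)\le b$ have total size at most $s(b-a)$. In that case the EDF schedule meets them.*

PROPOSITION 2. *If $x$ and $y$ are open at the same time in an EDF schedule and $S(x)<S(y)$, then $C(y)<C(x)$ and $d(y)<d(x)$.*

PROOF. Job $y$ runs while $x$ is alive, so it has higher priority and completes first. It cannot have been alive at $S(x)$, so $r(y)>r(x)$. A tie in deadlines would therefore have favored $x$. □

## 2. SEPARATED SCHEDULES

Let $G(n,k)$ be the infimum of the numbers $g\ge0$ with the following property: every schedule $\sigma$ of at most $n$ jobs can be converted into a schedule of depth $k$ and value at most $|\sigma|+g\Lambda$. Clearly $G(n,k)=0$ for $k\ge n$. Our aim is to show that $G(n,k)=O(\gamma(n,k))$.

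LEMMA 1. *There is a schedule of depth one with $C(x)\le r(x)+2np(x)$ for every $x$. Hence $G(n,1)\le2n$.*

PROOF. Take the jobs in order of nondecreasing size, and place each in the earliest idle interval of length $p(x)$ after its release. Job $x$ waits for fewer than $n$ previously placed jobs and fewer than $n$ gaps, each of length at most $p(x)$. □

The next lemma exchanges idle time for depth.

LEMMA 2. *A schedule $\tau$ of depth $k$ can be converted into a busy schedule of depth $k+1$ in which no job completes later.*

PROOF. Whenever $\tau$ runs a job that is unfinished in the new schedule, run that job. At all other times run the *filler*. If there is no filler, make an arbitrary alive job the filler, or idle if no job is alive. A job remains the filler until it completes.

The new schedule is busy. Each job receives all of its time in $\tau$ until it finishes, so no job completes later. An open job other than the filler has so far been processed exactly as in $\tau$, and hence is open in $\tau$. □

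DEFINITION 2.1. *A cut of a schedule is a time at which no job is open. A schedule is $N$-separated if some of its cuts divide the time line into intervals, called blocks, in each of which at most $N$ jobs are processed.*

LEMMA 3. *An $N$-separated schedule $\sigma$ can be converted into a schedule of depth $k+1$ and value at most $|\sigma|+G(N,k)\Lambda$, with every job staying in its block.*

PROOF. Consider the jobs of a block $[a,b]$ and raise their release dates to $a$. Convert their schedule to depth $k$ and then apply Lemma 2. The result is busy, and $\sigma$ finishes these jobs by $b$, so the result also ends by $b$. Now sum over the blocks. □

To separate a schedule it is enough to control the number of releases between cuts.

LEMMA 4. *Let $a<b\le\infty$ be cuts, with fewer than $N$ jobs released strictly between them. The jobs processed in $[a,b]$ can be rescheduled inside $[a,b]$ into blocks of at most $N$ jobs, with no job completing later.*

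PROOF. Raise their release dates to $a$ and use EDF, with the current completion times as deadlines. Let $x$ be a job whose release date is now $a$. No job of lower priority starts before $C(x)$, and no job of higher priority is alive just before $C(x)$. Thus $C(x)$ is a cut. Each of the resulting blocks contains at most one job with release date $a$ and at most $N-1$ others. □

### 2.1 Removing and Sampling Jobs

Call a set of jobs *sparse* if, for every $z$, its members of size at most $z$ have total size at most $2z$. A cut can be created by removing a sparse set.

LEMMA 5. *Let $A$ be a set of jobs that are open at time $t$ in an EDF schedule. We can remove a sparse set $E\subseteq A$ and reschedule $A\setminus E$ so that no job of $A\setminus E$ is open at $t$ or completes later than before. Jobs outside $A$ are unaffected.*

PROOF. By scaling sizes, assume that the machine has unit speed. List $A$ as $x_1,x_2,\dots$ in order of decreasing start time. By Proposition 2, each interval $[S(x_i),C(x_i)]$ contains the preceding ones. We maintain a pool of vacated time, initially empty, whose measure $\Pi$ equals the total size of the jobs removed so far.

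To handle $x_i$, add the times at which it runs to the pool. The pool now lies inside $[S(x_i),C(x_i)]$ and has measure $\Pi+p(x_i)$. If $p(x_i)\le\Pi$, then the pool has measure at least $p(x_i)$ on one side of $t$. We run all of $x_i$ on that side, taking the time from the pool. Otherwise we put $x_i$ in $E$.

Each job of $E$ is larger than all the earlier ones together, so $E$ is sparse. □

To make room for the removed jobs we postpone others, chosen by systematic sampling.

LEMMA 6. *Fix a schedule, a finite union of intervals $U$ of measure at least $X/2$, and $0<v\le X/2$. There is a random set $T\subseteq U$ of measure $v$ such that each job $x$ runs during $T$ with probability at most $2(v+p(x))/X$.*

PROOF. Rearrange $U$ into a circle on which the time of each job is contiguous. Let $T$ be a uniformly random arc of length $v$. □

A job that runs during $T$ is said to be *hit*.

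## 3. AN UPPER BOUND FOR SMALL DEPTH

We first bound the effect of slowing down the machine.

LEMMA 7. *Let $\sigma$ be a schedule of $n\ge2$ jobs and let $0<\delta\le1/8$. There is a schedule on a machine of speed $1-\delta$ with value at most $|\sigma|+O(\delta n+\log n)\Lambda$.*

PROOF. A dyadic interval is an interval $Q=[a,a+X]$ where $X$ is a power of two and $a$ is a multiple of $X$. Obtain $U_Q$ from $Q$ by deleting the times at which $\sigma$ runs a job of size less than $X/(2n)$. Then $U_Q$ has measure at least $X/2$. Apply Lemma 6 with $v=4\delta X$ to obtain $T_Q$. Start with the deadlines $d(x)=C(x)$, and for each $Q$ increase the deadline of every job hit by $T_Q$ to at least $a+4X$.

We claim that these deadlines can be met at speed $1-\delta$. Any interval $[t,t']$ contains a dyadic interval $Q=[a,a+X]$ with $4X>t'-t$. The jobs hit by $T_Q$ have deadlines beyond $t'$. So the jobs with $r(x)\ge t$ and $d(x)\le t'$ are processed by $\sigma$ inside $[t,t']\setminus T_Q$. Their total size is at most $t'-t-4\delta X\le(1-\delta)(t'-t)$, and Proposition 1 proves the claim.

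An interval $Q$ can affect $d(x)$ only if $X\le2np(x)$ and $C(x)-4X<a<C(x)$. There are at most four such intervals of each length, and each adds less than $4X$. Therefore

$$\mathbf E[d(x)-C(x)]\le\sum_{X\le2np(x)}16X\min\left\{1,\;8\delta+\frac{2p(x)}X\right\},$$

where $X$ ranges over powers of two. The terms with $X\le p(x)$ sum to $O(p(x))$. The other $O(\log n)$ terms sum to $O(\delta n+\log n)\,p(x)$. Multiply by $w(x)$ and sum over the jobs. □

For $\delta\ge(\log n)/n$ this bound is tight, as $n$ unit jobs released at unit intervals show. We use the capacity that it frees to process the jobs removed at cuts.

LEMMA 8. *For $1\le N\le n$, a schedule $\sigma$ of $n$ jobs can be converted into an $N$-separated schedule of value at most $|\sigma|+O(n/\sqrt N)\Lambda$.*

PROOF. Assume $n\ge2$. Let $m=\lceil n/N\rceil$, and let $\delta$ be the largest power of two not exceeding $\frac18\sqrt{m/n}$. Number the jobs by release date. Let $t_0<t_1<\cdots$ be the distinct release dates of jobs $1,N+1,2N+1,\dots$. These divide $[t_0,\infty)$ into at most $m$ *periods*, the last unbounded. Fewer than $N$ jobs are released in the interior of any period.

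Divide the machine into a main machine of speed $1-\delta$ and a side machine of speed $\delta$. Let $\sigma_1$ be the schedule on the main machine given by Lemma 7. Time $t_0$ is a cut. For $i=1,2,\dots$ in turn, take the jobs processed after the cut $t_{i-1}$, raise their release dates to $t_{i-1}$, and reschedule them by EDF with their current completion times as deadlines. Then apply Lemma 5 to all jobs open at $t_i$. This removes a sparse set $E_i$, makes $t_i$ a cut, preserves the earlier cuts, and delays no remaining job. Every job of $E_i$ is released before $t_i$ and completes after $t_i$ in $\sigma_1$.

Now place the removed jobs on the side machine, in order of nondecreasing size. A job $x\in E_i$ goes into the first period from $t_i$ onward that has at least $p(x)/\delta$ unused time. Each period is filled from its left end. By sparseness, $x$ and the jobs placed before it occupy at most $2mp(x)/\delta$ time. Each period that $x$ skips has less than $p(x)/\delta$ unused time. Hence $x$ completes by $t_i+3mp(x)/\delta$, which is at most $3mp(x)/\delta$ later than in $\sigma_1$.

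Every job now runs within one period on one of the two machines. Raise its release date to the start of that period and take its completion time as its deadline. The two speeds sum to one, so by Proposition 1 these deadlines can be met on the original machine. Every $t_i$ is a cut of the resulting schedule, and Lemma 4 makes it $N$-separated. The total increase in value is

$$O(\delta n+\log n+m/\delta)\Lambda=O(\sqrt{nm})\Lambda=O(n/\sqrt N)\Lambda.\qquad\square$$

LEMMA 9. *There is an absolute constant $K$ such that $G(n,k)\le Kn^{\alpha_k}$ for all $n,k\ge1$.*

PROOF. By Lemmas 3 and 8 there is a constant $c$ such that

$$G(n,k+1)\le cn/\sqrt N+G(N,k).$$

Let $K=\max\{2,6c\}$. Lemma 1 gives the case $k=1$. For the step from $k$ to $k+1$, let $y=n^{\alpha_{k+1}/\alpha_k}$ and $N=\lceil y/8\rceil$. By (1), $n/\sqrt y=n^{\alpha_{k+1}}$, so the first term is at most $3cn^{\alpha_{k+1}}$. If $N=1$, the second term is zero. Otherwise $N\le y/4$, and the second term is at most $K(y/4)^{\alpha_k}\le\frac K2n^{\alpha_{k+1}}$. □

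## 4. AN UPPER BOUND FOR LARGE DEPTH

The bound of Lemma 8 never falls below $\sqrt n$. To go further we allow a few jobs to stay open where we cut.

LEMMA 10. *Let $\sigma$ be a schedule of $n$ jobs, $t$ a time, and $1\le q\le n$. There is a schedule of value at most $|\sigma|+O(\sqrt{n/q})\Lambda$ in which fewer than $q$ jobs are open at $t$.*

PROOF. Shift time so that $t=0$, and let $g=\lceil16\sqrt{n/q}\,\rceil\ge16$. Call $x$ *late* if $C(x)>0$, and for late jobs put $D(x)=\max\{C(x),gp(x)\}$. For each power of two $X$, let $n_X$ be the number of late jobs with $X/2<D(x)<4X$. Then $\sum_Xn_X\le3n$. Define

$$h_X=\frac{g^2X}{2n_X},$$

with $h_X=\infty$ if $n_X=0$. A late job $x$ is *unsafe* if some $X$ satisfies $D(x)<4X$ and $gp(x)>h_X$. We fix one such $X$ as its witness. The other late jobs are *safe*.

*Removing the safe open jobs.* Let $d(x)=C(x)$ if $x$ is not late, and $d(x)=D(x)$ if $x$ is safe. If $x$ is unsafe with witness $X$, let $d(x)$ be $D(x)$ rounded up to a multiple of $h_X$. Every late job satisfies

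$$D(x)\le d(x)\le2D(x),\qquad d(x)\le C(x)+2gp(x).\tag{2}$$

A witness $X$ satisfies $h_X<gp(x)\le D(x)<4X$. So the jobs with witness $X$ have at most $\lceil4X/h_X\rceil\le8X/h_X=16n_X/g^2$ distinct deadlines. In all, the unsafe jobs have at most $48n/g^2<q$ distinct deadlines.

The EDF schedule meets the deadlines $d$, because $\sigma$ does. The jobs open at time 0 are late, and by Proposition 2 their deadlines are distinct. Hence fewer than $q$ of them are unsafe. Apply Lemma 5 to the safe ones. We obtain a sparse set $E$ of safe jobs, and a schedule $\tau$ of all other jobs that meets $d$ and has fewer than $q$ jobs open at 0.

*Making room for $E$.* Fix a power of two $X$. A job that $\tau$ runs in $[X,2X]$ has $d(x)>X$, and so $D(x)>X/2$ by (2). Delete from $[X,2X]$ the times at which $\tau$ runs a job with $D(x)<4X$ and $p(x)<X/(2n_X)$. At most $n_X$ jobs are involved, so the remaining set has measure at least $X/2$. Apply Lemma 6 to it with

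$$v_X=\min\{X/2,\;2h_X/g\},$$

obtaining a set $T_X$. Increase the deadline of each hit job to at least $4X$. Let $d'$ denote the deadlines after this has been done for every $X$.

If $T_X$ affects the deadline of $x$, then $X<d(x)<4X$, which leaves at most two choices of $X$. In that case $D(x)<4X$, so $p(x)\ge X/(2n_X)$ and $v_X\le gX/n_X\le2gp(x)$. The increase is at most $3X$, and it occurs with probability at most $2(2g+1)p(x)/X$. Thus

$$\mathbf E[d'(x)-d(x)]\le12(2g+1)\,p(x).\tag{3}$$

*Reinserting $E$.* Keep $\tau$ up to time 0. It remains to schedule the work that $\tau$ does after 0, together with all of $E$, with release dates raised to 0. We check Proposition 1 for the deadlines $d'$. The jobs of $E$ are released at 0, so for intervals starting after 0 the condition is certified by $\tau$.

For an interval $[0,b]$, choose $X$ with $2X\le b<4X$. The jobs outside $E$ with $d'(x)\le b$ are not hit by $T_X$, so their remaining work is at most $b-v_X$. A job $x\in E$ with $d'(x)\le b$ has $gp(x)\le D(x)<4X$. Since it is safe, it also has $gp(x)\le h_X$. By sparseness, these jobs have total size at most $2\min\{4X,h_X\}/g\le v_X$.

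Hence the deadlines $d'$ can be met without any further job being open at 0. The bound on the value follows from (2) and (3). □

LEMMA 11. *There is an absolute constant $c'$ such that, for all $n,k,q\ge1$,*

$$G(n,k+q)\le c'\sqrt{n/q}+G(\lceil n/2\rceil,k).$$

PROOF. It suffices to consider a schedule of exactly $n>q$ jobs. Number the jobs by release date, and apply Lemma 10 at the release date $t$ of job $\lfloor n/2\rfloor+1$. Split each job that is open at $t$ into two jobs. The part before $t$ gets weight zero. The part after $t$ keeps the weight and is released at $t$. This makes $t$ a cut and does not increase $\Lambda$.

At most $\lfloor n/2\rfloor$ jobs are processed before $t$, and fewer than $\lceil n/2\rceil$ are released after $t$. So Lemma 4 makes the schedule $\lceil n/2\rceil$-separated, and Lemma 3 converts it to depth $k+1$. Finally, rejoin the split jobs. Each completes when its second part does, and the depth grows by at most $q-1$. □

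THEOREM 1. *Given a schedule $\sigma$ of $n\ge4$ jobs and $1\le k\le n$, a schedule of depth $k$ and value at most $|\sigma|+O(\gamma(n,k))\Lambda$ can be computed in polynomial time. Hence a schedule of depth $k$ and value $O(\gamma(n,k))\cdot\mathrm{OPT}$ can be computed in polynomial time.*

PROOF. Let $\lambda=\lceil\log\log n\rceil$. For $k\le\lambda$ the bound is Lemma 9. For larger $k$, let $K'=\max\{9K,16c'\}$. We show by induction on $\nu\le n$ that

$$G(\nu,\lambda+\Delta)\le K'\sqrt{\nu/\Delta}\quad\text{for all integers }\Delta\ge1.$$

This is trivial if $\Delta\ge\nu$. If $\Delta\le20$, it follows from Lemma 9, since (1) gives $\nu^{\alpha_\lambda}\le2\sqrt\nu$. Otherwise $20<\Delta<\nu$, and we apply Lemma 11 with $q=\lceil\Delta/10\rceil$. Here $\Delta-q\ge0.85\Delta$ and $\lceil\nu/2\rceil\le0.53\nu$, so

$$G(\nu,\lambda+\Delta)\le(\sqrt{10}\,c'+0.8K')\sqrt{\nu/\Delta}\le K'\sqrt{\nu/\Delta}.$$

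For $k=\lambda+\Delta$ we have $k-\log\log n\le2\Delta$, and hence $\sqrt{n/\Delta}=O(\gamma(n,k))$.

All steps are constructive, and the random choices can be removed. In Lemma 7, give every job a deadline of at least $C(x)+4p(x)$. Then only $O(n\log n)$ dyadic intervals can affect a deadline. In Lemma 10 only $O(n)$ values of $X$ can. In both proofs we bounded the cost by a sum with one term for each application of Lemma 6. Each application has $O(n)$ possible sets of hit jobs, and we choose the cheapest.

The recursion has $\log n+O(1)$ levels, and the total number of jobs at most doubles from one level to the next. So the running time is polynomial. For the last statement, start from a constant factor approximation to $\mathrm{OPT}$, which can be computed in polynomial time [7], and use $\Lambda\le\mathrm{OPT}$ and $\gamma(n,k)\ge1$. □

## 5. MATCHING LOWER BOUNDS

Both lower bounds come from one construction. It forces a schedule either to spend a unit of depth or to pay a unit of value.

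LEMMA 12. *Let $I$ be an instance with $\nu\ge1$ jobs, let $m$ and $a$ be positive integers, and let $B>0$. There is an instance $I'$ with $m(\nu+1+a^2)$ jobs such that the following hold for every $j\ge1$.*

1. *If $I$ has a schedule of depth $j$ and value $v\le B$, then $I'$ has a schedule of depth $j+1$ and value at most $v+8/(ma)$.*
2. $\mathrm{OPT}_j(I')\ge\min\{B,\;\mathrm{OPT}_{j-1}(I),\;\mathrm{OPT}_j(I)+1\}$.

PROOF. Let $H=\max_xr(x)+B/\min_xw(x)$. Any schedule of $I$ that ends after $H$ has value greater than $B$. Put

$$\zeta=\frac1{4m^2},\qquad L=1+\frac1{2m},\qquad t^*=mL+m\zeta,\qquad\rho=\frac2{m^2a}.$$

The instance $I'$ has three parts.

- There are $m$ *copies* of $I$. In copy $i$, sizes and release dates are multiplied by $\zeta/H$, release dates are then shifted by $i$, and weights are multiplied by $H/(\zeta m)$. This divides values by $m$ and maps $[0,H]$ to the *zone* $[i,i+\zeta]$, for $i=1,\dots,m$.
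- There are $m$ *long* jobs of size $L$, released at $0,L,\dots,(m-1)L$.
- There are $ma^2$ *stream* jobs of size $1/a$, released at intervals of $1/a$ starting at $t^*$.

The weight of a long job or a stream job is $\rho$ times its size.

For the first claim, run the given schedule of $I$ in every zone. Run the long jobs in arrival order outside the zones. Each has flow time at most $L+m\zeta\le2$, and all finish by $t^*$. Run the stream jobs on arrival. The depth is $j+1$, and the value is at most $v+\rho(3m+m)=v+8/(ma)$.

For the second claim, fix a schedule of $I'$ of depth $j$. Every copy contributes at least $\mathrm{OPT}_j(I)/m$. Call zone $i$ *covered* if some long job $x$ has $S(x)\le i$ and $C(x)\ge i+\zeta$. In that case copy $i$ either ends after its zone or is scheduled with depth $j-1$. It then contributes at least $\min\{B,\mathrm{OPT}_{j-1}(I)\}/m$. So it suffices to show that if $u\ge1$ zones are uncovered, then the long and stream jobs contribute at least $u/m$.

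Let the uncovered zones start at $z_1<\dots<z_u=z$, and put $z_0=0$. A long job that starts by time $z$ is processed entirely within one of the intervals $[z_{\ell-1},z_\ell+\zeta]$. Since $L>1+\zeta$, such an interval holds at most $z_\ell-z_{\ell-1}-1$ long jobs. Summing over $\ell$, at most $z-u$ long jobs start by time $z$. The unfinished work of the long jobs at time $t^*$ is therefore at least

$$(m-z+u)L-(t^*-z)=u-\frac{z-u}{2m}-\frac1{4m}\ge u-\frac12\ge\frac u2.$$

Throughout $[t^*,t^*+ma]$ the stream releases work as fast as the machine can process it. So during this interval the alive long and stream jobs have total size at least $u/2$, and total weight at least $\rho u/2$. They contribute at least $ma\cdot\rho u/2=u/m$. □

### 5.1 The Gap

LEMMA 13. *For $k\ge1$ and $n\ge15^{2^k-1}$ there is an instance with at most $n$ jobs such that $\mathrm{OPT}_k\ge1$, while some schedule of depth $k+1$ has value at most $500n^{-\alpha_k}$.*

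PROOF. We use induction on $k$. Let $y=n^{2-2\alpha_k}$ and $\nu=\lceil4y\rceil\le5y$. Since $n/y=n^{1/(2^k-1)}\ge15$, we have $n\ge3\nu$.

There is an instance $I$ with at most $\nu$ jobs and $\mathrm{OPT}_{k-1}(I)\ge1$ that has a schedule of depth $k$ and value at most $250n^{-\alpha_k}$. For $k=1$, take a single job of small weight. For $k\ge2$ we have $\nu\ge y\ge15^{2^k-2}$, so the induction hypothesis applies. By (1), it gives value at most $500(4y)^{-\alpha_{k-1}}\le250n^{-\alpha_k}$.

Apply Lemma 12 with $m=\lfloor n/(3\nu)\rfloor$, $a=\lfloor\sqrt\nu\rfloor$, and $B=250$. The new instance has at most $3m\nu\le n$ jobs and $\mathrm{OPT}_k\ge1$. The added value is

$$\frac8{ma}\le\frac{96\sqrt\nu}n\le96\sqrt5\,n^{-\alpha_k}<250n^{-\alpha_k}.\qquad\square$$

THEOREM 2. *For $n\ge4$ and $1\le k\le n$, the supremum of $\mathrm{OPT}_k/\mathrm{OPT}$ over instances with at most $n$ jobs is $\Theta(\gamma(n,k))$, with absolute constants.*

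PROOF. The upper bound is Theorem 1. The ratio is always at least 1, so for the lower bound we may assume $n\ge512$. Let $n'=\lfloor n/2\rfloor$ and $k_0=\lfloor\log\log n'\rfloor-2\ge1$. Then $n'\ge16^{2^{k_0}}$, and Lemma 13 settles all $k\le k_0$.

Let $k=k_0+\Delta$ with $\Delta\ge1$. Since $k_0\ge\log\log n-4$, we have $n^{\alpha_k}=O(\sqrt n)$ and $\Delta\le5\max\{1,k-\log\log n\}$. It is therefore enough to obtain a ratio of $\Omega(\sqrt{n/\Delta})$, and we may assume $n\ge8\Delta$.

Let $I_0$ be the instance of Lemma 13 for $n'$ and $k_0$, with its weights multiplied by $\Delta$. Obtain $I_1,\dots,I_{2\Delta}$ by applying Lemma 12 repeatedly with $m=1$, $a=\lfloor\sqrt{n/(8\Delta)}\rfloor$, and $B=516\Delta$. The last instance has at most $n'+4\Delta a^2\le n$ jobs. The first part of Lemma 12 gives

$$\mathrm{OPT}(I_{2\Delta})\le\frac{500\Delta}{\sqrt{n'}}+\frac{16\Delta}a=O\big(\Delta\sqrt{\Delta/n}\big).$$

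We also have $\mathrm{OPT}_j(I_i)\ge\min\{\Delta,\;k_0+i-j\}$ for all $j\ge0$. This is clear for $i=0$, and the second part of Lemma 12 carries it from $i$ to $i+1$. In particular, $\mathrm{OPT}_k(I_{2\Delta})\ge\Delta$. □

### 5.2 Hardness of Approximation

An instance of 3-Partition consists of $3q$ integers strictly between $Z/4$ and $Z/2$, with sum $qZ$. The question is whether they can be divided into $q$ triples of sum $Z$. The problem is NP-hard even if $Z$ is polynomially bounded in $q$ [8]. We may assume that 4 divides $Z$.

LEMMA 14. *From an instance of 3-Partition and a positive integer $g$ we can construct an instance with $4q+g$ jobs with the following property. If the partition exists, then some schedule of depth one has value at most $16q^2/g$. Otherwise $\mathrm{OPT}_1\ge1$.*

PROOF. For each integer, create an *item* job of that size, with weight 1 and release date 0. Release $q$ *separator* jobs at times $Z,2Z,\dots,qZ$, followed by $g$ more at intervals of $Z/4$. Each separator has weight $gZ/2$ and size $\theta=1/((q+g)qgZ)$.

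If the partition exists, alternate the triples with the first $q$ separators, and run the other separators on arrival. Each item completes by $qZ+1$, and each separator has flow time at most $q\theta$. The value is at most $3q(qZ+1)+1\le4q^2Z$.

Conversely, suppose that a schedule of depth one has value less than $gZ/4$. Then every separator completes less than $1/2$ after its release, and every item completes before the last separator is released. Each item lies wholly in one of the gaps that precede the separators. As item sizes are integers, each of the first $q$ gaps holds total size at most $Z$, and the later gaps hold no item. So the partition exists.

Dividing all weights by $gZ/4$ proves the lemma. □

THEOREM 3. *For every fixed $k\ge1$ and $0<\epsilon<\alpha_k$, it is NP-hard to approximate $\mathrm{OPT}_k$ within a factor $n^{\alpha_k-\epsilon}$. This holds even if $P$ and $W$ are polynomially bounded in $n$.*

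PROOF. Let $g=y^{2^{k-1}}$ for an integer $y\ge16q^2+8k$, and let $I_1$ be the instance of Lemma 14. For $h=2,\dots,k$, obtain $I_h$ from $I_{h-1}$ by Lemma 12 with $B=1$, $m=g^{2^{1-h}}$, and $a=g/m$. Both $m$ and $a$ are integers, and $a^2=g^{2-2^{2-h}}$. By induction $I_h$ has $O(g^{2-2^{1-h}})$ jobs. So $I_k$ has $n=O(g^{1/\alpha_k})$ jobs, and $n^{\alpha_k-\epsilon}=O(g^{1-\epsilon})$.

If the partition exists, then $\mathrm{OPT}_k(I_k)\le(16q^2+8k)/g$. Otherwise $\mathrm{OPT}_k(I_k)\ge1$. The ratio of these bounds exceeds $n^{\alpha_k-\epsilon}$ when $y$ is a sufficiently large polynomial in $q$. Each of the constantly many steps keeps the number of jobs, and all numerators and denominators, polynomially bounded. □

## 6. BUSY SCHEDULES AND FASTER MACHINES

With unlimited depth there is always an optimal schedule that is busy. With limited depth, this requirement costs one unit of depth in the worst case.

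THEOREM 4. *For $n\ge4$ and $1\le k<n$, the worst-case ratio between the best busy schedule of depth $k+1$ and $\mathrm{OPT}$, over instances with at most $n$ jobs, is $\Theta(\gamma(n,k))$.*

PROOF. The upper bound follows from Theorem 1 and Lemma 2. For the lower bound assume $n\ge5$. Take an instance $I$ with at most $n-1$ jobs from Theorem 2, and delay its releases by 1. Choose $H$ so that every schedule of $I$ that ends after $H$ has value greater than $\mathrm{OPT}_k(I)$. Add a job with release date 0, size $H$, and arbitrarily small weight. This changes $\mathrm{OPT}$ arbitrarily little.

A busy schedule starts the new job at time 0, so this job is open throughout $(0,H)$. If the schedule has depth $k+1$, then the jobs of $I$ either end after $H$ or are scheduled with depth $k$. In both cases the value is at least $\mathrm{OPT}_k(I)$. □

Lemma 12 relies on a machine that cannot work off a backlog during the stream. Extra speed leads to a different trade-off.

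THEOREM 5. *Fix $k\ge1$ and $s>1$. The worst-case ratio between the best schedule of depth $k$ at speed $s$ and $\mathrm{OPT}$ at unit speed, over instances with at most $n$ jobs, is $\Theta(n^{1/k})$. The constants depend on $k$ and $s$.*

PROOF. Let $\delta=(s-1)/k$ and $M=\lceil n^{1/k}\rceil$. We claim that a schedule of at most $M^h$ jobs at speed $s'\ge1$ can be converted into one of depth $h$ at speed $s'+(h-1)\delta$, delaying each job $x$ by at most $(2+3(h-1)/\delta)Mp(x)$. The case $h=k$, $s'=1$ gives the upper bound.

For $h=1$ use Lemma 1. For $h>1$, follow the proof of Lemma 8 with $N=M^{h-1}$, using the given schedule as $\sigma_1$ and adding a side machine of speed $\delta$. This gives an $N$-separated schedule at speed $s'+\delta$, with delays at most $3Mp(x)/\delta$. In each block, raise the release dates to the start of the block and apply the induction hypothesis followed by Lemma 2. A busy schedule on a machine that is at least as fast still ends within the block. This proves the claim.

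For the lower bound we may assume that $s$ is an integer. Fix an integer $m\ge3k+1$. For $0\le h\le k$ we construct an instance $I_h$ with at most $(9sm)^h$ jobs and $\mathrm{OPT}(I_h)\le(3h+1)/m$, on which every schedule of depth $h$ at speed $s$ has value at least $(8s)^{-h}$. Taking $h=k$ and $m=\lfloor n^{1/k}/(9s)\rfloor$ then gives the bound for large $n$.

The instance $I_0$ is a single job with $w(x)p(x)=1/m$. To build $I_{h+1}$, place $8sm$ copies of $I_h$ in the zones $[i,i+1/(8sm)]$ for $i=1,\dots,8sm$. Scale them as in Lemma 12, with $B=1$ and with values divided by $8sm$. Add $m$ long jobs of size $4s$ and weight $1/(2sm^2)$, released at $0,4s,\dots,4s(m-1)$. At unit speed the long jobs can run outside the zones with flow times at most $4s+1$. This adds at most $3/m$ to the value.

Consider a schedule of depth $h+1$ at speed $s$. If at least $m/2$ long jobs complete after time $8sm$, they contribute at least 1. Otherwise consider the long jobs that complete by then. The union of their intervals $(S(x),C(x))$ has measure at least $2m$, and each of its components has length $\ell\ge4$. Such a component contains at least $\ell-2\ge\ell/2$ zones. So there are at least $m$ zones in which some long job is open at every moment. Each corresponding copy either ends after its zone or has depth $h$, and so contributes at least $(8s)^{-h}/(8sm)$. The total is at least $(8s)^{-h-1}$. □

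## 7. CONCLUSIONS

We have determined, up to constant factors, the worst-case cost of limiting the number of partially executed jobs as a function of $n$ and $k$. Our lower bounds use widely varying weights. For unit weights and for the stretch metric the upper bounds still apply, but we do not know the right exponents for $k\ge2$. For $k$ beyond polylogarithmic, a large gap requires superpolynomial $P$ or $W$, by the structural result of [6]. It would be interesting to find the tight trade-off in terms of these parameters. Finally, our conversion uses knowledge of future arrivals, and we do not know the best competitive ratio for online schedules of depth $k\ge2$.
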